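# On the Inequivalence of Algebraic Approaches to the Optimization of Forms of Odd Degree on the Sphere

Claude

*Autonomous unpublished manuscript*

A form $f$ of odd degree $d\ge3$ can be optimized on the unit sphere with sums of squares in two standard ways: directly, by Lasserre's hierarchy, or by applying the Pólya-type multiplier hierarchy to the form $tf(x)$, which has even degree and one more variable. In even degree, where no extra variable is needed, the two hierarchies are known to agree at every order. We prove that this fails in odd degree. For a fixed number $n\ge6$ of variables ($n\ge20$ if $d=3$), order $(\sqrt{1+1/d}+o(1))\,r$ of the second hierarchy is sufficient, and in the worst case necessary, to match order $r$ of the first. In the same dimensions, every linear, orthogonally equivariant reduction to even degree that preserves the optimal value loses a factor larger than 1. We also show that, for the standard reduction, order $C_d\,r$ suffices regardless of the number of variables.

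## 1 Introduction

### 1.1 Representations for forms of odd degree on the sphere

Let $f$ be a form of odd degree $d\ge3$ in $n\ge2$ variables. The problem studied here is to compute

$$f_{\max}:=\max\ f(x)\quad\text{s.t. } x\in S:=\{x\in\mathbb R^n\mid\|x\|=1\}.\tag{1}$$

The minimum of $f$ is $-f_{\max}$, so minimization is the same problem. With one more variable $t$, the number $f_{\max}$ is also the maximum, on the unit sphere $\hat S\subset\mathbb R^{n+1}$, of the form of even degree

$$\hat f(t,x):=\frac{t\,f(x)}{c_d},\qquad c_d:=\frac{d^{d/2}}{(d+1)^{(d+1)/2}}.$$

Write $\Sigma^2$ for the sums of squares of polynomials, and $\Sigma^2_{2r}$ for those of degree at most $2r$. For integers $r,R\ge(d+1)/2$, each of the following conditions implies $f_{\max}\le\lambda$:

$$\lambda-f\in\Sigma^2_{2r}+(1-\|x\|^2)\,\mathbb R[x],\tag{2}$$

$$\Big(\lambda\,(t^2+\|x\|^2)^{\frac{d+1}2}-\hat f(t,x)\Big)(t^2+\|x\|^2)^{R-\frac{d+1}2}\in\Sigma^2.\tag{3}$$

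They define the *direct bound* of Lasserre [7] and the *lifted bound*:

$$f^{(r)}:=\min\ \lambda\ \text{ s.t. (2) holds},\qquad \hat f^{(R)}:=\min\ \lambda\ \text{ s.t. (3) holds}.$$

In both cases the *order*, $r$ or $R$, is the degree allowed for the polynomials that are squared.

For forms of even degree, certificates with a multiplier and certificates modulo the equation of the sphere have the same strength.

**Theorem 1 (de Klerk, Laurent and Parrilo [6, Proposition 2]).** *Let $q$ be a form of degree $2e\ge2$ and let $j\ge0$. Then $\|x\|^{2j}q\in\Sigma^2$ if and only if $q\in\Sigma^2_{2(j+e)}+(1-\|x\|^2)\mathbb R[x]$.*

We will also use the following estimate.

**Theorem 2 (Fang and Fawzi [5]).** *For all $n,e$ there is a constant $K$ with the following property. If $q$ is a form of degree $2e$ with $0\le q\le1$ on $S$, and $r\ge K$, then $q+K/r^2\in\Sigma^2_{2r}+(1-\|x\|^2)\mathbb R[x]$.*

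(The assumption $e\le n$ made in [5] is removed by adding unused variables and then setting them to zero.)

The lift $f\mapsto\hat f$ is the usual way to bring odd degrees within the scope of such results. Doherty and Wehner [4, Lemma B.2] use it in their convergence analysis, and Nie and Wang [11] use it to compute rank-one approximations of tensors of odd order. Baldi, Kozhasov and Slot [1] invoke it to restrict their average-case analysis to even degrees. The worst-case error on the sphere is now known to be of order $r^{-4}$; see the announcement [2] and the account in [1]. These results concern optimal values and orders of convergence. They do not compare the two bounds for a given form.

One comparison is immediate. Put

$$\kappa:=\sqrt{1+1/d}.$$

For $\xi\in S$, the point $(1/\sqrt{d+1},\,\xi/\kappa)$ lies on $\hat S$, and $\hat f$ takes the value $f(\xi)$ there. Substituting this point into (3) gives

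$$f_{\max}\le f^{(R)}\le\hat f^{(R)}.\tag{4}$$

An extension of Theorem 1 to odd degree would say that the second inequality is an equality. Our main result shows that it is not, and determines how much the order has to be raised. Set $n_3:=20$, and $n_d:=6$ for $d\ge5$.

**Theorem 3.** *Let $d\ge3$ be odd and $n\ge2$. There are constants $C=C(n,d)$ and $C_d$, the latter depending only on $d$, such that the following hold.*

(i) *For every form $f$ of degree $d$ in $n$ variables and every $r\ge(d+1)/2$, one has $\hat f^{(R)}\le f^{(r)}$ whenever*
$$R\ge\min\{\kappa r+Cr^{1/3},\ C_d\,r\}.$$

(ii) *If $n\ge n_d$, there is a form $f$ of degree $d$ in $n$ variables such that, for all sufficiently large $r$, one has $\hat f^{(R)}>f^{(r)}$ whenever*
$$R\le\kappa r-Cr^{1/3}(\log r)^{2/3}.\tag{5}$$

(iii) *If $n>n_d$, then for every sufficiently large $r$ there is a form $g$ of degree $d$ in $n$ variables with $g^{(r)}=g_{\max}$, but $\hat g^{(R)}>g_{\max}$ for all $R$ satisfying (5).*

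Thus, for $n\ge n_d$, the least lifted order that always matches the direct order $r$ is asymptotic to $\kappa r$. For cubic forms the factor is $2/\sqrt3$. By (4) and (i), one hierarchy has finite convergence exactly when the other does.

One might hope to avoid the loss by choosing a better lift. Our second negative result excludes this for all linear lifts that respect the symmetry of the problem.

**Theorem 4.** *Let $d\ge3$ be odd and $n\ge n_d$. Let $\Phi$ be a linear map from the forms of degree $d$ on $\mathbb R^n$ to the forms of some even degree $D$ on $\mathbb R^\nu\times\mathbb R^n$. Assume that, for every $f$,*

- *the maximum of $\Phi f$ on the unit sphere is $f_{\max}$;*
- *$\Phi(f\circ U)(t,x)=(\Phi f)(t,Ux)$ for all $U\in O(n)$.*

*Then Theorem 3(ii) remains true when $\hat f$ and $d+1$ in (3) are replaced by $\Phi f$ and $D$, and $\kappa$ is replaced by $1/\cos(\pi/2D)>1$. The constants may depend on $\Phi$.*

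The factor $\kappa$ arises because $\hat f$ attains its maximum on spheres of latitude of radius $1/\kappa$. There, a bounded polynomial of degree $R$ on $\hat S$ is very close to a polynomial of degree about $R/\kappa$. In one variable this is Lorentz's phenomenon of incomplete polynomials [8], whose sharpness was proved by Saff and Varga [12]. Lemma 4 below is a quantitative statement in the same spirit as theirs.

Section 2 proves Theorem 3(i), and Section 3 proves the lower bounds.

### 1.2 Notation

We write $g\preceq h$ if $h-g\in\Sigma^2$. We put
$$u:=\|x\|^2,\qquad u_0:=\kappa^{-2}=\frac d{d+1}\ge\frac34 .$$
On $\hat S$ we have $u=1-t^2$. The maximum of $(1-u)u^d$ on $[0,1]$ is $c_d^2$. It is nondegenerate and attained only at $u_0$, so we may fix $\gamma=\gamma(d)\in(0,1]$ with

$$c_d^2-(1-u)u^d\ge\gamma(u-u_0)^2\qquad(0\le u\le1).\tag{6}$$

On any unit sphere, $T_r$ denotes the closed convex cone of functions that are sums of squares of polynomials of degree at most $r$. Clearly $T_rT_s\subseteq T_{r+s}$. Condition (2) says that $\lambda-f\in T_r$ on $S$. By Theorem 1, condition (3) says that $\lambda-\hat f\in T_R$ on $\hat S$.

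A univariate polynomial $P$ of degree at most $2r$ that is nonnegative on $[-1,1]$ can be written as $\sigma_0(\tau)+(1-\tau^2)\sigma_1(\tau)$, with $\sigma_0\in\Sigma^2_{2r}$ and $\sigma_1\in\Sigma^2_{2r-2}$ (Markov–Lukács). Hence $P(y\cdot x)\in T_r$ for every unit vector $y$. In particular, *a polynomial of degree at most $r$ in $u$ that is nonnegative on $[0,1]$ belongs to $T_r$ on $\hat S$.* We use this fact without further comment.

The space of polynomial functions of degree at most $r$ on $S$ has dimension $N_r=O(r^{n-1})$. Its reproducing kernel for the uniform probability measure is $Z_r(x\cdot y)$, where $Z_r$ is a polynomial of degree $r$ with $|Z_r|\le N_r$ on $[-1,1]$. The supremum norm on $S$ is $\|\cdot\|_\infty$.

The letter $C$ denotes positive constants that may change from line to line and never depend on $r$ or $R$.

## 2 The Lifted Bound of Order $\kappa r+O(r^{1/3})$ Matches the Direct Bound of Order $r$

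We need four lemmas.

**Lemma 1.** *If $E$ is a polynomial of degree at most $2r$, then $N_{2r}\|E\|_\infty-E\in T_r$ on $S$.*

*Proof.* We have
$$N_{2r}\|E\|_\infty-E(x)=\int_S\big(N_{2r}\|E\|_\infty-E(y)Z_{2r}(x\cdot y)\big)\,dy.$$
For each $y$, the integrand is a polynomial of degree at most $2r$ in $x\cdot y$ that is nonnegative on $[-1,1]$. It therefore lies in $T_r$. ∎

Combine Theorems 1 and 2, using Lemma 1 for small $j$. We obtain $K=K(n,d)\ge1$ such that every form $q$ of degree $2d$ with $0\le q\le1$ on $S$ satisfies

$$u^j\Big(q+\frac{K}{(j+1)^2}\,u^d\Big)\in\Sigma^2\qquad\text{for all }j\ge0.\tag{7}$$

For the rest of this section, let $f\ne0$ be scaled so that $f^{(r)}=1$, and put
$$q:=u^d-f^2 .$$
Then $0\le q\le1$ on $S$.

**Lemma 2.** *We have $u^rq\in\Sigma^2$. Moreover, if $m\ge d$ and*
$$q+\gamma(u-u_0)^2\in T_m\quad\text{on }\hat S,\tag{8}$$
*then $\hat f^{(m+1)}\le1$.*

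*Proof.* Since $f$ is odd, both $1-f$ and $1+f$ lie in $T_r$ on $S$. Hence
$$2(1-f^2)=(1+f)^2(1-f)+(1-f)^2(1+f)\in T_{r+d},$$
and Theorem 1 gives $u^rq\in\Sigma^2$. On $\hat S$,
$$\begin{aligned}2c_d(c_d-tf)={}&(c_d-tf)^2+t^2\big[q+\gamma(u-u_0)^2\big]\\&+\big[c_d^2-(1-u)u^d-\gamma(1-u)(u-u_0)^2\big].\end{aligned}$$
By (8) and (6), all three terms lie in $T_{m+1}$. ∎

Condition (8) is a certificate on the unit ball. The term $\gamma(u-u_0)^2$ is needed, because by [6, Proposition 4] the form $q$ alone has such a certificate only if it is a sum of squares. We obtain (8) from polynomial partitions of unity in $u$.

**Lemma 3.** *For integers $N\ge s\ge1$ there is a polynomial $\varphi=\varphi_{s,N}$ of degree at most $N+2s$ such that $u^s$ divides $1-\varphi$, and*
$$\varphi\le1-u^s\ \text{ on }[0,u_0],\qquad 0\le\varphi\le16^se^{-Nu/2}(u-u_0)^2\ \text{ on }[0,1].$$

*Proof.* Take
$$\varphi=B(u)\big(1-(u/u_0)^s\big)^2,\qquad B(u)=\sum_{j<s}\binom Nju^j(1-u)^{N-j}.$$
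Both factors of $\varphi$ are congruent to 1 modulo $u^s$. On $[0,1]$ we have $0\le B\le1$, which gives the first inequality. Inserting the factors $2^{s-j}\ge1$ in the sum gives $B\le2^s(1-u/2)^N$. Also $|1-(u/u_0)^s|\le s(4/3)^s|u-u_0|$. Together these give the second inequality. ∎

**Lemma 4.** *For large $r$ there is a polynomial $P$ of degree at most $\kappa r+Cr^{1/3}$, divisible by $u^r$ and nonnegative on $[0,1]$, such that*
$$(u-u_0)^2\le1-P(u)\le Cr^{4/3}(u-u_0)^2\qquad(0\le u\le1).$$

*Proof.* Define $\theta_0\in(0,\pi/2)$ by $\sin\theta_0=1/\kappa$. Put $m=\lceil\kappa r+Ar^{1/3}\rceil$, with $A=A(d)$ to be chosen. Let
$$y(\theta)=\sin^r\!\theta\;C^{(r)}_{m-r}(\cos\theta),$$
where $C^{(r)}_{m-r}$ is the Gegenbauer polynomial. By [13, Section 4.7],
$$y''+Wy=0,\qquad W(\theta)=m^2-\frac{r(r-1)}{\sin^2\theta}.$$
The function $W$ increases on $(0,\pi/2]$ and vanishes at a point $\theta_*<\theta_0$ with $\theta_0-\theta_*=O(r^{-2/3})$. Both $y$ and $y'$ are positive for small $\theta>0$. By the differential equation they remain positive on $(0,\theta_*]$.

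We have $W(\theta_0)\ge2Ar^{4/3}$. On $[\theta_0/2,\pi/2]$ we have $W'\le C_1r^2$, with $C_1$ independent of $A$. Take $A=\pi C_1+1$. Then $W>r^{4/3}$ on $[\theta_0-\pi r^{-2/3},\theta_0]$, so $y$ has a zero in that interval by Sturm's comparison theorem. The first positive zero $\theta_1$ of $y'$ therefore lies in $(\theta_*,\theta_0)$. Normalize $y$ so that $y(\theta_1)=1$.

The function $y$ increases on $[0,\theta_1]$. On $[\theta_1,\pi/2]$, Sonin's function $y^2+y'^2/W$ has derivative $-y'^2W'/W^2\le0$. Hence $|y|\le1$ on $[0,\pi/2]$. For $|\theta-\theta_1|\le r^{-2/3}$ it follows that $|y''|\le|W|\le Cr^{4/3}$, and so
$$1-y^2\le Cr^{4/3}(\theta-\theta_1)^2.$$
For the remaining $\theta\in[0,\pi/2]$ this inequality is trivial. Since $\theta_1$ stays away from $0$ and $\pi/2$, we also have $|\theta-\theta_1|\le C|\sin^2\theta-u_1|$, where $u_1:=\sin^2\theta_1<u_0$.

A Gegenbauer polynomial is even or odd. Thus $y^2=Y(\sin^2\theta)$ for a polynomial $Y$ of degree $m$ with a zero of order $r$ at the origin. The polynomial
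$$P(u)=Y(u_1u/u_0)\,\big(1-(u-u_0)^2\big)$$
has the required properties. ∎

**Proposition 1.** *If $r$ is large in terms of $n$ and $d$, then (8) holds with $m\le\kappa r+Cr^{1/3}$.*

*Proof.* Let $P$ be as in Lemma 4, and put
$$s=\lceil r^{3/4}\rceil,\qquad\varphi=\varphi_{s,\,r-2s},\qquad\psi=1-P-\varphi .$$
Then $u^s$ divides $\psi$, and $\deg\varphi,\deg\psi\le\deg P$. Fix $\delta\in(0,49^{-2}]$ with $K\delta^d\le\gamma/8$. For large $r$, Lemma 3 gives
$$\varphi\le\frac{\gamma}{2K}(u-u_0)^2\quad\text{on }[\delta,1].\tag{9}$$

We claim that $\psi\ge0$ on $[0,1]$. On $[\delta,1]$ this follows from (9) and Lemma 4. For $[0,\delta]$, note that $\deg P\le2r$ and $|P|\le1$ on $[0,1]$. Bernstein's growth inequality then gives $|P|\le7^{2r}$ on the complex unit disc. By Schwarz's lemma, for $0\le u\le\delta$,
$$P(u)\le(49u)^r\le u^{r/2}\le u^s\le1-\varphi(u).$$
This proves the claim.

Now write
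$$\begin{aligned}q+\gamma(u-u_0)^2={}&Pq+\psi\,(q+Ks^{-2}u^d)+\varphi\,(q+Ku^d)\\&+\big[\gamma(u-u_0)^2-Ks^{-2}u^d\psi-Ku^d\varphi\big].\end{aligned}$$
The polynomials $P/u^r$, $\psi/u^s$ and $\varphi$ are nonnegative on $[0,1]$. So the first three terms lie in $T_{\deg P+d}$, by Lemma 2 and by (7) with $j=s$ and $j=0$.

It remains to check that the bracket is nonnegative on $[0,1]$. For large $r$,
$$Ks^{-2}\psi\le Ks^{-2}(1-P)\le Cr^{-1/6}(u-u_0)^2\le\tfrac\gamma2(u-u_0)^2 .$$
We also have $Ku^d\varphi\le\frac\gamma2(u-u_0)^2$. On $[\delta,1]$ this follows from (9). On $[0,\delta]$ it follows from the choice of $\delta$, since $(u-u_0)^2\ge1/4$ there. ∎

This proof depends on $n$ through (7). To remove that dependence, we must bound $f$ near $x=0$, where the multiplier $u^r$ vanishes. We do so by translating the certificate.

**Proposition 2.** *For every $r\ge(d+1)/2$, (8) holds with $m\le Cr$, where $C$ depends only on $d$.*

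*Proof.* All constants in this proof depend only on $d$. Call a polynomial in the two quantities $u,x_1$ *moderate* if its degree is $O(r)$ and the absolute values of its coefficients have sum $e^{O(r)}$.

*Step 1: translates.* For $1\le j\le d+3$ put
$$f_j(x)=f(x+je_1),\qquad v_j=\frac{\|x+je_1\|^2}{j^2}=1+\frac{u+2jx_1}{j^2}.$$
Translating the relation $u^rq\in\Sigma^2$ gives
$$v_j^rf_j^2\preceq j^{2d}v_j^{r+d}.\tag{10}$$

At any $(u,x_1)\in\mathbb C^2$, at most two of the $v_j$ vanish, because $j^2v_j$ is a monic quadratic in $j$. Hence the products $\pi_J=\prod_{j\in J}v_j$, with $|J|=d+1$, have no common complex zero. By the Nullstellensatz, $1=\sum_Jh_J\pi_J$ for some fixed real polynomials $h_J$ in $u,x_1$. Raising this identity to the power $r\binom{d+3}2$ gives $1=\sum_JH_J\pi_J^r$, with moderate $H_J$.

The function $j\mapsto f(x+je_1)$ is a polynomial of degree at most $d$. So, for each $J$, both $f$ and every $f_i$ are linear combinations of the $f_j$, $j\in J$, with fixed Lagrange coefficients. Consequently
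$$f_i=\sum_jH_{ij}\,v_j^rf_j\qquad\text{with moderate }H_{ij}.\tag{11}$$

*Step 2: a bound near the origin.* Write $f=\sum_ia_if_i$ with fixed real numbers $a_i$. Expanding $1=(v_i+(1-v_i))^{2r}$ gives a moderate polynomial $B_i$ such that $(1-v_i)^r$ divides $B_i$ and $v_i^r$ divides $1-B_i$. Apply (11) to the second sum in
$$f=\sum_ia_i(1-B_i)f_i+\sum_ia_iB_if_i.$$
We obtain $f=\sum_jW_jf_j$, where
$$W_j=a_j(1-B_j)+v_j^r\sum_ia_iB_iH_{ij}.$$
Each $W_j$ is moderate and divisible by $v_j^r$. Since $1-v_i$ has no constant term, $W_j-a_j$ contains only monomials $u^ax_1^b$ with $a+b\ge r$.

The Cauchy–Schwarz inequality holds for the order $\preceq$. Together with (10), it gives
$$f^2\preceq(d+3)\sum_jW_j^2f_j^2\preceq C\sum_jW_j^2v_j^d.$$
We have $0\preceq v_j\preceq2(1+u)$ and $(u^ax_1^b)^2\preceq u^{2a+b}$. Applying Cauchy–Schwarz to the monomials of $W_j-a_j$, we find integers $C_2,L\ge1$ with
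$$f^2\preceq C_2(1+u)^d\Big(1+\sum_{i=r}^{Lr}(C_2u)^i\Big).$$
Replace $x$ by $x/\sqrt\sigma$ and use the homogeneity of $f$. For every $\sigma>0$ this gives
$$f^2\preceq M(u):=C_2(\sigma+u)^d\Big(1+\sum_{i=r}^{Lr}(C_2u/\sigma)^i\Big).$$

*Step 3: a partition of unity.* Fix $\sigma\le1/2$ with $2C_2(2\sigma)^d\le\gamma/4$, and put $\delta=\sigma/(2C_2)$. Then $M\le\gamma/4\le\gamma(u-u_0)^2$ on $[0,\delta]$, and $M\le e^{O(r)}$ on $[0,1]$.

Take $\varphi=\varphi_{r,Ar}$ with a large integer $A=A(d)$. By Lemma 3, $0\le\varphi\le1$ and $\varphi M\le\gamma(u-u_0)^2$ on $[0,1]$. Since $u^r$ divides $1-\varphi$, all three terms on the right of
$$q+\gamma(u-u_0)^2=(1-\varphi)q+\varphi\,(u^d+M-f^2)+\big[\gamma(u-u_0)^2-\varphi M\big]$$
lie in $T_m$ for some $m=O(r)$. ∎

Theorem 3(i) follows from Lemma 2 and Propositions 1 and 2. The finitely many values of $r$ excluded in Proposition 1 are covered by Proposition 2, after enlarging $C$.

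## 3 The Factor $\kappa$ Cannot Be Lowered

We first show that, for any form, a lifted certificate of order $R$ gives a direct certificate of order about $R/\kappa$, at a very small cost in the bound. We then construct a form whose direct bounds improve by more than that cost over every short range of orders.

**Proposition 3.** *Let $F$ be a polynomial on $\mathbb R^\nu\times\mathbb R^n$. Let $t_0\in\mathbb R^\nu$ and $\rho>0$ satisfy $\|t_0\|^2+\rho^2=1$, and suppose that $F(t_0,\rho\xi)=f(\xi)$ for all $\xi\in S$. Assume that $F\ge-\lambda$ and $\lambda-F\in T_R$ on the unit sphere of $\mathbb R^{\nu+n}$. If $2r\ge d$ and $\Delta:=r-\rho R\ge0$, then*
$$f^{(r)}\le\lambda\Big(1+Cr^{3n}\exp\Big(-\frac{\Delta^{3/2}}{2\sqrt r}\Big)\Big),$$
*where $C$ depends only on $n$ and $\rho$.*

*Proof.* On the sphere, write $\lambda-F=\|V\|^2$, where $V$ is a vector of polynomials of degree at most $R$. Then $\|V\|\le\sqrt{2\lambda}$ on the sphere. Put $v(\xi)=V(t_0,\rho\xi)$, so that $\|v\|^2=\lambda-f$ on $S$.

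Every complex point $z$ with $\sum_iz_i^2=1$ has the form $z=a\cos(i\tau)+b\sin(i\tau)$, with $a,b$ real and orthonormal and $\sinh\tau=\|\operatorname{Im}z\|$. On the great circle through $a$ and $b$, the map $V$ is a trigonometric polynomial of degree at most $R$. The maximum principle therefore gives
$$\|V(z)\|\le\sqrt{2\lambda}\,e^{R\tau}\le\sqrt{2\lambda}\,e^{R\|\operatorname{Im}z\|}.\tag{12}$$

Let $\xi,\eta\in\mathbb R^n$ be orthonormal. Apply (12) to $z=(t_0,\rho(\xi\cos w+\eta\sin w))$ with $|\operatorname{Im}w|=\sigma$. Here $\|\operatorname{Im}z\|=\rho\sinh\sigma$. Shifting the contour of integration shows that every Fourier coefficient of $w\mapsto v(\xi\cos w+\eta\sin w)$ with frequency $|\ell|>r$ has norm at most
$$\sqrt{2\lambda}\,\exp(\rho R\sinh\sigma-r\sigma).$$
Take $\sigma=\sqrt{\Delta/r}\le1$ and use $\sinh\sigma\le\sigma+\sigma^3/2$. The exponent is at most $-\Delta\sigma+r\sigma^3/2=-\Delta^{3/2}/(2\sqrt r)$. There are at most $2R$ such nonzero coefficients, so their norms add up to at most
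$$\beta:=2R\sqrt{2\lambda}\,e^{-\Delta^{3/2}/(2\sqrt r)}.$$

Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $r$ on $S$. Its operator norm for $\|\cdot\|_\infty$ is at most $N_r$. Fix $\xi\in S$, and let $\bar v$ be the average of $v$ over the orthogonal maps that fix $\xi$. Since $\Pi$ commutes with these maps,
$$(v-\Pi v)(\xi)=(\bar v-\Pi\bar v)(\xi).$$
Averaging the Fourier expansions above over $\eta$ gives a cosine expansion. Hence $\bar v(x)$ is uniformly within $\beta$ of a polynomial of degree at most $r$ in $\xi\cdot x$. As $\xi$ was arbitrary, $\|v-\Pi v\|_\infty\le(1+N_r)\beta$.

On $S$, the function
$$E:=\|\Pi v\|^2-(\lambda-f)=\|\Pi v\|^2-\|v\|^2$$
is a polynomial of degree at most $2r$, and $\|E\|_\infty\le(1+N_r)^2\beta\sqrt{2\lambda}$. By Lemma 1,
$$\lambda+N_{2r}\|E\|_\infty-f=\|\Pi v\|^2+\big(N_{2r}\|E\|_\infty-E\big)\in T_r.$$
The claim follows because $R\le r/\rho$ and $N_{2r}=O(r^{n-1})$. ∎

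Fix a positive definite quartic form $h$ in four variables that is not a sum of squares. One can take the form of Choi and Lam [3] plus a small positive multiple of $\|\cdot\|^4$, since the cone of sums of squares is closed.

**Lemma 5.** *Let $n\ge n_d$. There is a form $f$ of degree $d$ in $n$ variables with exactly two maximizers on $S$, each of which is the origin of smooth local coordinates $(s,w)\in\mathbb R^4\times\mathbb R^{n-5}$ in which*
$$f_{\max}-f=h(s)+\|w\|^2.$$

*Proof.* Split the variables as $(x,y)\in\mathbb R^5\times\mathbb R^{n-5}$, and regard $h$ as a function of $x_1,\dots,x_4$. For a small $\epsilon>0$, define a vector $G(x)\in\mathbb R^{n-5}$ of forms of degree $d-1$ as follows.

- If $d\ge5$, the first component of $G$ is $\|x\|^{d-5}(\|x\|^4-\epsilon h)$ and the others are zero.
- If $d=3$, choose $G$ with $\|G\|^2=\|x\|^4-\epsilon h$. This quartic is a sum of squares by Lemma 1 and Theorem 1. Its Gram matrix has size 15, so $15\le n-5$ squares suffice.

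In both cases, for unit vectors $\xi\in\mathbb R^5$, we have $G(\xi)\ne0$ and $1-\|G(\xi)\|=\omega(\xi)h(\xi)$, with $\omega$ smooth and positive.

Put $f(x,y)=y\cdot G(x)$. This form vanishes when $x=0$. At the other points of $S$, write $x=\sqrt{1-\|y\|^2}\,\xi$, so that
$$f=(1-\|y\|^2)^{(d-1)/2}\;y\cdot G(\xi).$$
For fixed $\xi$, the logarithm of this function has negative definite Hessian in $y$ on the convex set where the function is positive. So the function has a unique maximum in $y$, which is nondegenerate. Its value is $b\|G(\xi)\|$, with $b=b(d)>0$. Thus $f_{\max}=b$, and the maximizers correspond to $\xi=\pm e_5$.

Near each maximizer, the Morse lemma with parameters gives coordinates $(\xi_1,\dots,\xi_4,w)$ in which $f_{\max}-f=b\,\omega(\xi)h(\xi)+\|w\|^2$. Now take $s=(b\,\omega(\xi))^{1/4}(\xi_1,\dots,\xi_4)$. ∎

For this form, put $p:=f_{\max}-f$ and $\varepsilon_r:=f^{(r)}-f_{\max}$. The next lemma has two parts. The first is a quantitative version of the argument with lowest-degree terms in [6, Proposition 4]; sharper estimates for other forms appear in [1, 2]. The second uses a smooth analogue of the representations modulo the gradient ideal studied in [10].

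**Lemma 6.** *For all sufficiently large $r$,*
$$\varepsilon_r>r^{-17}\qquad\text{and}\qquad\varepsilon_{r+\lceil r^{1/4}\rceil}\le\varepsilon_r-r^{-n-37}.$$

*Proof.* On $S$, write $p+\varepsilon_r=\|V\|^2$ with $\deg V\le r$. Then $\|V\|_\infty\le C$. The rotation fields $\Omega_{ij}=x_i\partial_j-x_j\partial_i$ do not raise degrees. By Bernstein's inequality, each of them multiplies the supremum norm of a vector polynomial of degree at most $r$ by at most $r$. Every smooth vector field on $S$ is a combination of the $\Omega_{ij}$ with smooth coefficients. In particular, the third derivatives of $V$ in the coordinates of Lemma 5 are $O(r^3)$ near the origin.

*First inequality.* Let $Q(s)$ be the Taylor polynomial of degree 2 of $V(s,0)$ at $s=0$, and put $\sigma=r^{-4}$. For $\|s\|\le1$,
$$\Big|\,\|\sigma^{-2}Q(\sigma s)\|-\sqrt{h(s)+\sigma^{-4}\varepsilon_r}\,\Big|\le Cr^3\sigma=\frac Cr.$$
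Suppose that $\varepsilon_r\le r^{-17}$ for infinitely many $r$. Along these $r$, the sums of squares $\|\sigma^{-2}Q(\sigma s)\|^2$, which have degree at most 4, converge to $h$ uniformly on the unit ball. Then $h\in\Sigma^2$, a contradiction.

*Second inequality.* Choose smooth functions $\chi_0,\chi_1$ on $S$ with $\chi_0^2+\chi_1^2=1$, such that $\chi_1$ vanishes near both maximizers and $\chi_0$ is supported in two disjoint coordinate neighbourhoods of them. Put
$$X=\chi_0^2\big(\tfrac14\,s\cdot\partial_s+\tfrac12\,w\cdot\partial_w\big),\qquad g=\chi_1\sqrt p.$$
Both are smooth on $S$. By Euler's identity, $p=Xp+g^2$.

Let $k=\lceil r^{1/4}\rceil$, and write $X=\sum a_{ij}\Omega_{ij}$ with smooth $a_{ij}$. By Jackson's theorem, $g$ and the $a_{ij}$ have polynomial approximations of degree at most $k$ whose uniform error is $O(r^{-A})$ for every fixed $A$. Let $\tilde g$ and $\tilde X$ be the resulting polynomial and vector field. Then
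$$E:=\tilde Xp+\tilde g^2-p$$
has degree at most $2(r+k)$, and $\|E\|_\infty=O(r^{-A})$ for every $A$. Moreover, $\deg\tilde XV\le r+k$ and $\|\tilde XV\|_\infty\le Cr$.

Since $\tilde X$ is tangent to $S$, we have $2V\cdot\tilde XV=\tilde Xp$ on $S$. Hence, for $\delta>0$,
$$\|V+\delta\tilde XV\|^2+\delta\tilde g^2=(1+\delta)p+\varepsilon_r+\big(\delta E+\delta^2\|\tilde XV\|^2\big).$$
Applying Lemma 1 to the last term gives
$$(1+\delta)p+\varepsilon_r+Cr^{n-1}\big(\delta\|E\|_\infty+\delta^2r^2\big)\in T_{r+k}.$$
Take $\delta=r^{-n-19}$. The final summand is then $O(\delta r^{-18})$, which for large $r$ is at most $\delta\varepsilon_r/2$. Therefore
$$\varepsilon_{r+k}\le\frac{1+\delta/2}{1+\delta}\,\varepsilon_r\le\varepsilon_r-\frac{\delta\varepsilon_r}4\le\varepsilon_r-r^{-n-37}.\qquad∎$$

**Proposition 4.** *Let $f$ be the form of Lemma 5. Let $F$ be a polynomial on $\mathbb R^\nu\times\mathbb R^n$ that is odd in $x$. Suppose that $F(t_0,\rho\xi)=f(\xi)$ on $S$, where $\rho>0$ and $\|t_0\|^2+\rho^2=1$. There is a constant $A$ such that, for all sufficiently large $r$,*
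$$f^{(r)}-F\notin T_R\qquad\text{whenever }R\le r/\rho-Ar^{1/3}(\log r)^{2/3}.$$

*Proof.* Put $\lambda=f^{(r)}$ and $r'=r-\lceil r^{1/4}\rceil$. Since $r'+\lceil r'^{1/4}\rceil\le r$, Lemma 6 gives
$$f^{(r')}\ge\lambda+r^{-n-37}.\tag{13}$$
Suppose that $\lambda-F\in T_R$. Then $F\ge-\lambda$ on the sphere, because $F$ is odd in $x$. For large $r$,
$$r'-\rho R\ge\tfrac12\rho A\,r^{1/3}(\log r)^{2/3}.$$
As $\lambda$ is bounded, Proposition 3 at order $r'$ gives
$$f^{(r')}\le\lambda+C\,r^{3n-\frac12(\rho A/2)^{3/2}}.$$
If $A$ is large enough, this contradicts (13). ∎

*Proof of Theorem 3(ii).* Apply Proposition 4 with $F=\hat f$, $t_0=1/\sqrt{d+1}$ and $\rho=1/\kappa$. ∎

*Proof of Theorem 3(iii).* Let $f_0$ be the form of part (ii) in $n-1$ variables $x$, scaled to have maximum 1. Put
$$m=r-d,\qquad f=f_0/f_0^{(m)},\qquad g(z,x)=f(x)+z^d.$$
Then $f^{(m)}=1$ and $g_{\max}\ge1$. We show that $1-g\in T_r$ for large $r$.

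Let $q=u^d-f^2$. On the unit sphere, where $z^2=1-u$,
$$1-g^2=\big[q+u(1-u)\big]+\big[u^3+(1-u)^3-u^d-(1-u)^d\big]+2z^2\big[u-z^{d-2}f\big].$$
The second bracket is nonnegative on $[0,1]$, so it lies in $T_d$.

For the third bracket, note that $u-z^{d-2}f_0\ge u/2$ on the sphere. So this fixed polynomial vanishes only at the two poles, and its Hessian along the sphere is positive definite there. A nonnegative polynomial on the sphere with positive definite Hessian at each zero lies in some $T_C$ [9, Theorem 1.1]. The third bracket is a convex combination of this polynomial and $u$. It therefore lies in $T_C$, with $C$ independent of $r$.

For the first bracket, use the partition $1=\sum_j\binom mju^j(1-u)^{m-j}$. Apply (7) for $j<m$ and Lemma 2 for $j=m$. This gives
$$q+Ku^d\sum_{j<m}\frac1{(j+1)^2}\binom mju^j(1-u)^{m-j}\in T_{m+d}.$$
For $j<m$ we have $m\le(j+1)(m-j)$, and hence $(j+1)^{-2}\binom mj\le\frac1m\binom m{j+1}$. So the term added to $q$ is at most $Ku^{d-1}(1-u)/m$ on $[0,1]$. For $m\ge K$ this is at most $u(1-u)$, and the first bracket lies in $T_{m+d}=T_r$.

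We conclude that $2(1-g)=(1-g)^2+(1-g^2)\in T_r$, so $g^{(r)}=g_{\max}=1$. On the other hand, setting $z=0$ in a lifted certificate for $g$ gives one for $f$. By part (ii) at order $m$, we have $\hat g^{(R)}\ge\hat f^{(R)}>1$ for all $R$ satisfying (5), after enlarging $C$. ∎

*Proof of Theorem 4.* Taking $U=-I$ shows that $\Phi f$ is odd in $x$, for every $f$. Thus $|\Phi f|\le\|f\|_\infty$ on the unit sphere. Since $\Phi f$ has even degree, it also follows that $(\Phi f)(0,x)=0$.

Let $(t_0,x_0)$ be a unit vector at which $\Phi(x_1^d)$ equals 1. The functional $\Lambda(f)=(\Phi f)(t_0,x_0)$ has norm at most 1. By the Hahn–Banach theorem, it is given by a signed measure on $S$ of total variation at most 1. Since $\Lambda(x_1^d)=1$, this measure is a convex combination of $\delta_{e_1}$ and $-\delta_{-e_1}$. Hence $\Lambda(f)=f(e_1)$ for all $f$. By equivariance,
$$(\Phi f)(t_0,Ux_0)=f(Ue_1)\qquad\text{for all }f\text{ and all }U\in O(n).$$
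Taking $f=x_1^d$ shows that every $U$ fixing $x_0$ also fixes $e_1$. Therefore $x_0=\rho e_1$ with $\rho\ne0$. Replacing $(t_0,x_0)$ by its negative if necessary, we may assume $\rho>0$. Then $(\Phi f)(t_0,\rho\xi)=f(\xi)$ for all $f$ and all $\xi\in S$.

We have $t_0\ne0$, because $(\Phi f)(0,x)=0$. Consider the trigonometric polynomial
$$\alpha\mapsto\Phi(x_1^d)\Big(\frac{t_0}{\|t_0\|}\sin\alpha,\ e_1\cos\alpha\Big).$$
It has degree at most $D$, vanishes at $\alpha=0$, and attains its maximum modulus at $\alpha=\arccos\rho$. By M. Riesz's lemma, a zero of a nonzero real trigonometric polynomial of degree at most $D$ is at distance at least $\pi/(2D)$ from every point of maximum modulus. Hence $\rho\le\cos(\pi/2D)$. Now apply Proposition 4 to $F=\Phi f$, where $f$ is the form of Lemma 5. ∎

## 4 Conclusion

The order-by-order equivalence of [6] does not survive the standard passage from odd to even degree. For fixed $n\ge n_d$, it has to be replaced by the correspondence
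$$R=\sqrt{1+1/d}\;r+O\big(r^{1/3}(\log r)^{2/3}\big).$$
By Theorem 3(iii), for $n>n_d$ the same factor can separate the orders at which the two relaxations become exact.

For computation, (4) and Proposition 3 show that the additional variable gives no stronger bound, and that the top $(1-1/\kappa)R$ degrees of a lifted certificate contribute almost nothing. If a homogeneous certificate is wanted, squaring preserves the order much better than lifting. Let $\mu_r$ be the least $\mu\ge0$ with $\|x\|^{2r}(\mu^2\|x\|^{2d}-f^2)\in\Sigma^2$. Lemma 2 and the identity $2\mu(\mu-f)=(\mu-f)^2+(\mu^2-f^2)$ give
$$f^{(r+d)}\le\mu_r\le f^{(r)}.$$
This nonlinear reduction shifts the order by at most $d$, whereas each linear reduction in Theorem 4 loses a constant factor.

Three questions remain open here: the factor for $n<n_d$, the exact second-order term, and the best constant $C_d$ valid in all dimensions, which is at least $\sqrt{1+1/d}$.

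## References

1. L. Baldi, K. Kozhasov and L. Slot (2026). Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations. arXiv:2612.39852.
2. A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas and J. Vera (2026). Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.
3. M.D. Choi and T.Y. Lam (1977). Extremal positive semidefinite forms. Mathematische Annalen, 231:1–18.
4. A.C. Doherty and S. Wehner (2012). Convergence of SDP hierarchies for polynomial optimization on the hypersphere. arXiv:1210.5048.
5. K. Fang and H. Fawzi (2021). The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Mathematical Programming, 190:331–360.
6. E. de Klerk, M. Laurent and P. Parrilo (2005). On the equivalence of algebraic approaches to the minimization of forms on the simplex. In D. Henrion and A. Garulli (Editors), Positive Polynomials in Control, LNCIS 312, 121–132. Springer.
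7. J.B. Lasserre (2001). Global optimization with polynomials and the problem of moments. SIAM Journal on Optimization, 11:796–817.
8. G.G. Lorentz (1977). Approximation by incomplete polynomials (problems and results). In E.B. Saff and R.S. Varga (Editors), Padé and Rational Approximation, 289–302. Academic Press.
9. J. Nie (2014). Optimality conditions and finite convergence of Lasserre's hierarchy. Mathematical Programming, 146:97–121.
10. J. Nie, J. Demmel and B. Sturmfels (2006). Minimizing polynomials via sum of squares over the gradient ideal. Mathematical Programming, 106:587–606.
11. J. Nie and L. Wang (2014). Semidefinite relaxations for best rank-1 tensor approximations. SIAM Journal on Matrix Analysis and Applications, 35:1155–1179.
12. E.B. Saff and R.S. Varga (1979). The sharpness of Lorentz's theorem on incomplete polynomials. Transactions of the American Mathematical Society, 249:163–186.
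13. G. Szegő (1975). Orthogonal Polynomials, 4th edition. American Mathematical Society.
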